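# On the Scope and the Optimal Accuracy of the Stable Sequential Kuhn-Tucker Theorem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sumin's stable sequential Kuhn-Tucker theorem approximates the solutions of a convex program on a bounded subset of a Hilbert space by minimizers of the regular Lagrangian built from data with error $\delta$. It needs no Kuhn-Tucker vector, and it gives no rate. We prove the theorem for cone constraints in Banach spaces, assuming that the joint sublevel sets of the objective and the constraint residual are weakly compact. For feasible problems in a reflexive space this assumption is also necessary. We then make the theorem quantitative. With an a posteriori choice of the regularization parameter, its limit relations hold with total error at most $(M+o(1))/\ln(1/\delta)$, where $M$ bounds the decrease of the optimal value under a unit relaxation of the constraints. The constant cannot be lowered. Finally, for a weakly compact admissible set with more than one point and at least one inequality constraint, we find the best worst-case accuracy with which any method can satisfy the Kuhn-Tucker conditions of the exact problem. It equals $(1+o(1))M/(e\ln(1/\delta))$, where $M$ now bounds the decrease of the optimal value when the constraints are removed.

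**Keywords:** Stable Kuhn-Tucker Theorem; Convex Programming; Minimizing Sequence; Dual Regularization; A Posteriori Parameter Choice; Optimal Error Estimate

## 1. Introduction

The subject of this article is the convex program

$$(P)\qquad f(z)\to\min,\quad G(z)\in -K,\quad z\in D\subset Z.$$

Here $Z$ and $Y$ are real Banach spaces, $D$ is a nonempty closed convex set, $K\subset Y$ is a closed convex cone, and $f:D\to\mathbb R$, $G:D\to Y$ are convex in the sense of Section 2. The problem studied by M. I. Sumin in [1] is the case of Hilbert spaces $Z,H$ with

$$Y=H\times\mathbb R^m,\qquad K=\{0\}\times\mathbb R^m_+,\qquad G(z)=(Az-h,\,g(z)).$$

A Kuhn-Tucker vector of $(P)$ may fail to exist, and an existing one may be unstable. The main result of [1], Theorem 4.3, overcomes both difficulties for bounded $D$. Suppose that the data are known with errors $\delta_k\to0$. That theorem says that a minimizing approximate solution exists exactly when there are multipliers $\lambda^k$ and minimizers $z^k$ of the perturbed regular Lagrangian for which three quantities tend to zero: the constraint residual, the complementarity product, and $\delta_k\|\lambda^k\|$. We call their sum the *defect*. The multipliers come from dual regularization [2], which maximizes the dual functional minus $\alpha\|\lambda\|^2$, with $\alpha\to0$ and $\delta/\alpha\to0$.

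Two features of this theorem motivate our work. First, it does not tell which problems on unbounded sets have the same property. Second, it does not tell how small the defect can be made for a given $\delta$. Choosing $\alpha$ in advance cannot give a uniform answer.

**Example 1.1.** *For $0<a\le1$ consider, with exact data, the problem*

$$z^2-z\to\min,\qquad az\le0,\qquad z\in[0,1].$$

The dual functional is $-(1-a\lambda)_+^2/4$, $\lambda\ge0$. The regularized multiplier and the unique minimizer of the corresponding Lagrangian are

$$\lambda=\frac{a}{a^2+4\alpha},\qquad z=\frac{2\alpha}{a^2+4\alpha}.$$

For any $\alpha\le1/4$, the problem with $a=2\sqrt\alpha$ has complementarity product $\lambda az=1/8$.

Related work has relaxed the hypotheses in other ways. Strongly convex objectives are treated in [3], and uniformly convex spaces in [4]. The closest result known to us is [5], which admits an unbounded $D$ and a merely convex objective. It does so by adding a strongly convex term, with a second parameter, to the objective (see also [6]). Sequential Kuhn-Tucker conditions for exact data are studied in [7,8]. For exact data, [9] obtains rates for augmented Lagrangian methods without constraint qualifications, and [10] relates coercivity to strong duality in finite-dimensional bilevel problems. We know of no earlier estimate of the defect in terms of $\delta$ that is uniform over problems without regularity assumptions.

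We leave the Lagrangian unchanged and prove the following.

1) The theorem holds whenever the joint sublevel sets of the objective and the residual are weakly compact (Theorem 4.1). For feasible problems in reflexive spaces, it holds for all perturbations only in this case (Theorem 4.2).

2) Under this assumption, for feasible problems, an a posteriori rule gives defect at most $(M+o(1))/\ln(1/\delta)$. For each fixed problem the defect is $o(1/\ln(1/\delta))$, and it is $O(\delta)$ if a Kuhn-Tucker vector exists (Theorem 3.2). Neither logarithmic estimate can be improved (Theorem 4.3).

3) For a priori rules, the exact consistency condition is $\alpha\to0$, $\delta^2/\alpha\to0$ (Theorem 3.1).

4) Let $D$ be weakly compact with more than one point, and let $K$ not be a subspace. Then the best worst-case accuracy of an arbitrary method in the exact Kuhn-Tucker conditions is asymptotically $M/(e\ln(1/\delta))$ (Theorem 4.4).

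Several tools are borrowed. The link between dual regularization and quadratic penalties is classical, as is the condition $\delta^2/\alpha\to0$ in Tikhonov's method. Our parameter rule is a relative of the Hanke-Raus rule [11,12]. Selecting a good parameter from the increments of a monotone function is the idea of Struwe's monotonicity trick [13]. The logarithmic penalty in Theorem 4.4 is modelled on the weighted Palais-Smale condition of Cerami [14].

Section 2 states the problem. Section 3 analyses dual regularization. Section 4 contains the Kuhn-Tucker theorem and the proofs of its sharpness. Section 5 gives two applications.

## 2. Problem Statement

Put $K^+=\{\lambda\in Y^*:\langle\lambda,y\rangle\ge0\ \ \forall y\in K\}$. We call a collection $(f,G)$ *convex* if $f$ and all the functions $\langle\lambda,G(\cdot)\rangle$, $\lambda\in K^+$, are convex and lower semicontinuous on $D$. All collections below are convex. By the duality formula for the distance to a cone, the residual satisfies

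$$\rho(z)\equiv\operatorname{dist}(G(z),-K)=\max\{\langle\lambda,G(z)\rangle:\lambda\in K^+,\ \|\lambda\|\le1\}.\tag{1}$$

Hence $\rho$, like $f$, is convex and weakly lower semicontinuous. The regular Lagrangian and the dual functional are

$$L(z,\lambda)=f(z)+\langle\lambda,G(z)\rangle,\qquad V(\lambda)=\inf_{z\in D}L(z,\lambda),\qquad\lambda\in K^+.$$

A Kuhn-Tucker vector is a $\lambda\in K^+$ for which $V(\lambda)$ equals the optimal value. Following Warga [15], a *minimizing approximate solution* is a sequence $z^k\in D$ with $\rho(z^k)\to0$ and $f(z^k)\to\beta$, where

$$\beta=\lim_{t\to+0}\inf\{f(z):z\in D,\ \rho(z)\le t\}$$

is required to be finite.

We replace boundedness of $D$ by the following condition.

**(W)** *For every $c>0$ the set $Q_c=\{z\in D:f(z)\le c,\ \rho(z)\le c\}$ is weakly compact.*

In a reflexive space, (W) says that every $Q_c$ is bounded. There it holds, for example, when $D$ is bounded or $f$ is coercive.

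**Lemma 2.1.** *Under* (W), *a minimizing approximate solution exists if and only if $(P)$ is feasible. In that case $(P)$ has a solution $z^0$, and $\beta=f^*\equiv f(z^0)$. The function*

$$\omega(t)=f^*-\inf\{f(z):z\in D,\ \rho(z)\le t\},\qquad t\ge0,\tag{2}$$

*is finite, nondecreasing and concave, and $\omega(+0)=\omega(0)=0$.*

**Proof.** A minimizing approximate solution lies in some $Q_c$, and its weak limit points are feasible.

Conversely, let $(P)$ be feasible. The infimum in (2) can be restricted to a nonempty weakly compact set, so it is attained. For $t=0$ this gives $z^0$. Monotonicity is clear, and concavity follows from the convexity of $f$ and $\rho$. Points attaining the infimum for $t_n\downarrow0$ have a feasible weak limit point $\bar z$ with $f(\bar z)\le f^*-\omega(+0)$. Thus $\omega(+0)=0$, $\beta=f^*$, and the constant sequence $z^0$ is a minimizing approximate solution. ∎

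## 3. Dual Regularization Algorithm

### 3.1. The Exact and Perturbed Problems

Let $(f^0,G^0)$ be the exact collection and $(P^0)$ the corresponding problem. For $\delta\in(0,1)$, a *perturbed collection* is any convex collection $(f^\delta,G^\delta)$ such that

$$|f^\delta(z)-f^0(z)|\le C\delta(1+\|z\|^2),\qquad\|G^\delta(z)-G^0(z)\|\le C\delta(1+\|z\|^2),\qquad z\in D,\tag{3}$$

where $C\ge1$ is fixed. This covers the error model of [1]. Superscripts on $\rho,L,V$ indicate the collection. Condition (W) and the symbols $z^0,f^*,\omega$ refer to $(P^0)$. The defect of a pair $(z,\lambda)\in D\times K^+$ is

$$E^\delta(z,\lambda)=\rho^\delta(z)+|\langle\lambda,G^\delta(z)\rangle|+\delta\|\lambda\|.$$

We use Fan's minimax theorem [16] in the following form. Let $\Lambda$ be a compact convex set in a Hausdorff topological vector space. Let $\Phi:D\times\Lambda\to\mathbb R$ be convex in the first variable, and concave and upper semicontinuous in the second. Then $\inf_D\max_\Lambda\Phi=\max_\Lambda\inf_D\Phi$.

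Apply it to $\Phi=L^\delta$ and the weak* compact set $\Lambda=\{\lambda\in K^+:\|\lambda\|\le\sigma\}$. In view of (1), we obtain the next statement.

**Lemma 3.1.** *For each $\sigma\ge0$ there is $\lambda\in K^+$ with $\|\lambda\|\le\sigma$ and $V^\delta(\lambda)=\inf_D(f^\delta+\sigma\rho^\delta)$.*

For the rest of Section 3, $(P^0)$ is feasible and satisfies (W). Put

$$S=\{z\in D:f^0(z)\le f^*+1,\ \rho^0(z)\le1\},$$

and fix positive numbers $r\ge\sup_S\|z\|$ and $M\ge\omega(1)$. With $\kappa=C(1+r^2)$, the functions $f^\delta,G^\delta,\rho^\delta$ differ from $f^0,G^0,\rho^0$ by at most $\kappa\delta$ on $S$. In this section, the constants $c,c_0,\gamma$ and the meaning of "small $\delta$" depend only on $C,r,M$, unless stated otherwise. The value of $c$ may change from line to line. The algorithm does not use these constants.

For $\alpha>0$ define

$$R^{\delta,\alpha}(\lambda)=V^\delta(\lambda)-\alpha\|\lambda\|^2,\qquad F^{\delta,\alpha}(z)=f^\delta(z)+\frac{\rho^\delta(z)^2}{4\alpha}.$$

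**Lemma 3.2.** *There are $\gamma\in(0,1]$ and $c_0>0$ with the following property. If $\alpha\le\gamma$ and $\delta^2\le\gamma\alpha$, then $\min_DF^{\delta,\alpha}$ and $\max_{K^+}R^{\delta,\alpha}$ are attained and equal. Every minimizer $z$ lies in $S$ and satisfies*

$$\rho^0(z)\le c_0\sqrt\alpha,\qquad\frac{\rho^\delta(z)^2}{4\alpha}\le\omega(\rho^0(z))+2\kappa\delta+\frac{\kappa^2\delta^2}{4\alpha}.\tag{4}$$

*For every minimizer $z$ and every maximizer $\lambda$,*

$$z\in\operatorname{Argmin}_DL^\delta(\cdot,\lambda),\qquad\rho^\delta(z)=2\alpha\|\lambda\|,\qquad\langle\lambda,G^\delta(z)\rangle=2\alpha\|\lambda\|^2.\tag{5}$$

**Proof.** Write $F=F^{\delta,\alpha}$ and $\theta=\max\{f^0-f^*,\rho^0\}$, so that $S=\{\theta\le1\}$. Since $\rho^\delta(z^0)\le\kappa\delta$,

$$F(z^0)\le f^*+\kappa\delta+\frac{\kappa^2\delta^2}{4\alpha}.\tag{6}$$

Let $z\in S$ and $F(z)\le F(z^0)$. By (2), $f^\delta(z)\ge f^*-\omega(\rho^0(z))-\kappa\delta$. Together with (6), this gives the second inequality in (4). The first follows from it, because $\omega(\rho^0(z))\le M$, $\delta\le\sqrt\alpha$ and $\rho^0(z)\le\rho^\delta(z)+\kappa\delta$. Also, $\delta\le\gamma$, and (6) gives $f^0(z)-f^*\le2\kappa\gamma+\kappa^2\gamma/4$. So for small $\gamma$ every such $z$ has $\theta(z)\le1/2$.

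Suppose that some $y\in D\setminus S$ has $F(y)\le F(z^0)$. On the segment $[z^0,y]$ the function $\theta$ is finite, convex and lower semicontinuous, hence continuous. It therefore equals $1$ at some point of the segment. At that point $F\le F(z^0)$ by convexity, which contradicts the preceding paragraph. Thus $\{F\le F(z^0)\}\subset S$. By weak compactness $F$ attains its minimum, and (4) holds for all minimizers.

For all $z\in D$ and $\lambda\in K^+$ we have

$$R^{\delta,\alpha}(\lambda)\le L^\delta(z,\lambda)-\alpha\|\lambda\|^2\le f^\delta(z)+\|\lambda\|\rho^\delta(z)-\alpha\|\lambda\|^2\le F(z).\tag{7}$$

Let $z$ minimize $F$, and put $\sigma=\rho^\delta(z)/(2\alpha)$. For $y\in D$ and $s\in(0,1)$, convexity gives

$$0\le F(z+s(y-z))-F(z)\le s\big[f^\delta(y)-f^\delta(z)+\sigma(\rho^\delta(y)-\rho^\delta(z))\big]+O(s^2).$$

Hence $z$ minimizes $f^\delta+\sigma\rho^\delta$. The multiplier from Lemma 3.1 then satisfies

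$$R^{\delta,\alpha}(\lambda)\ge f^\delta(z)+\sigma\rho^\delta(z)-\alpha\sigma^2=F(z).$$

So the maximum is attained and equals the minimum. For any minimizer and any maximizer, all three inequalities in (7) are equalities, and this yields (5). ∎

Denote any such pair by $(z^{\delta,\alpha},\lambda^{\delta,\alpha})$. Theorem 3.3 of [1] asserts only that some minimizer of the Lagrangian is suitable, whereas Lemma 3.2 specifies one. Put $\Psi=2\alpha\|\lambda^{\delta,\alpha}\|^2$. By (5), the complementarity product, the residual and the last term of the defect are, respectively,

$$\Psi,\qquad\sqrt{2\alpha\Psi},\qquad\sqrt{\delta^2\Psi/(2\alpha)}.\tag{8}$$

### 3.2. Dual Regularization with an A Priori Parameter

Suppose that

$$\alpha(\delta)\to0,\qquad\delta^2/\alpha(\delta)\to0,\qquad\delta\to0.\tag{9}$$

The left side of the second inequality in (4) is $\Psi/2$. So $\Psi\to0$ by Lemma 2.1, and the defect tends to zero by (8).

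Both parts of (9) are needed. In Example 1.1 with $a=1$, the residual $2\alpha/(1+4\alpha)$ tends to zero only if $\alpha\to0$. Next take $D=[0,1]$, $K=\mathbb R_+$, $f^\delta=f^0=-z$, $G^0=0$ and $G^\delta=\delta z$. Then $V^\delta(\lambda)=\min\{0,\delta\lambda-1\}$, and

$$\delta\lambda^{\delta,\alpha}=\min\{1,\delta^2/(2\alpha)\}.$$

This tends to zero only if $\delta^2/\alpha\to0$. We have proved the following.

**Theorem 3.1.** *If $(P^0)$ is feasible and satisfies* (W), *then* (9) *implies $E^\delta(z^{\delta,\alpha(\delta)},\lambda^{\delta,\alpha(\delta)})\to0$. If* (9) *fails, there are a problem on $[0,1]$ and perturbed data for which the defect does not tend to zero, whichever minimizer of the Lagrangian is paired with the regularized multiplier.*

### 3.3. Dual Regularization with an A Posteriori Parameter

From now on, $\ell=\ln(1/\delta)$. Consider the grid

$$\alpha_j=\ell^{-2}e^{-j/\ell},\qquad j=0,\dots,N,\qquad N=\lfloor2\ell^2-4\ell\ln\ell\rfloor.$$

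We have $\delta^2\ell^2\le\alpha_N<e^{1/\ell}\delta^2\ell^2$. For small $\delta$, Lemma 3.2 therefore applies at every grid point. Write $z_j,\lambda_j,\Psi_j$ for the corresponding objects, and $P_j$ for the common extremal value.

**Rule.** *Let $(z_\delta,\lambda_\delta)$ be a pair with the least defect among the pairs $(z_j,\lambda_j)$.*

Using $\lambda_j$ as a trial point for the parameter $\alpha_{j+1}$, we find

$$P_{j+1}-P_j\ge(\alpha_j-\alpha_{j+1})\|\lambda_j\|^2=\tfrac12(1-e^{-1/\ell})\Psi_j.\tag{10}$$

By (6), $P_N\le f^*+\kappa\delta+\kappa^2/(4\ell^2)$. By (2) and (4), $P_0\ge f^\delta(z_0)\ge f^*-\omega(c_0/\ell)-\kappa\delta$. For small $\delta$ we also have $c_0/\ell\le1$ and

$$N(1-e^{-1/\ell})\ge(2\ell^2-4\ell\ln\ell-1)\Big(\frac1\ell-\frac1{2\ell^2}\Big)\ge2\ell-6\ln\ell.$$

Summing (10) over $j<N$ gives

$$\min_j\Psi_j\le\frac{\omega(c_0/\ell)+c\ell^{-2}}{\ell-3\ln\ell}\le\frac{\omega(c_0/\ell)}{\ell}+\frac{c\ln\ell}{\ell^2}.\tag{11}$$

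Since $\delta^2\ell^2\le\alpha_j\le\ell^{-2}$, formulas (8) show that

$$\rho^\delta(z_j)+\delta\|\lambda_j\|\le3\sqrt{\Psi_j}/\ell\qquad\text{for all }j.\tag{12}$$

By (11) and (12), the least defect is at most $\omega(c_0/\ell)/\ell+c\ell^{-3/2}$. In particular $\Psi_j\le c/\ell$ at the selected index, so there the left side of (12) is at most $c\ell^{-3/2}$.

The same rule does better on more regular problems. Put $w=\omega(\delta)+\delta$ and suppose that $w\le\ell^{-2}$. Then $\delta^2\ell^2\le\delta^2/w\le\delta\le\ell^{-2}$, so some grid point satisfies $\delta^2/w\le\alpha_j\le2\delta^2/w$. Let $x=\rho^\delta(z_j)/\delta$. Concavity of $\omega$ gives $\omega(\rho^0(z_j))\le w(1+x+\kappa)$. Dividing (4) by $w$, we get

$$x^2/8\le1+x+3\kappa+\kappa^2/4,$$

so $x\le c$. By (5), the defect of this pair is at most $x\delta+x^2w/2+xw/2\le cw$.

Finally, if $\lambda^*$ is a Kuhn-Tucker vector, then $f^*\le f^0+\|\lambda^*\|\rho^0$ on $D$, so $\omega(t)\le\|\lambda^*\|t$. We collect these results.

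**Theorem 3.2.** *Let $(P^0)$ be feasible and satisfy* (W). *For small $\delta$ and every perturbed collection, the Rule is well defined, $z_\delta\in S$, and $z_\delta$ minimizes $L^\delta(\cdot,\lambda_\delta)$ on $D$. Moreover,*

$$E^\delta(z_\delta,\lambda_\delta)\le\frac{\omega(c_0/\ell)}{\ell}+\frac c{\ell^{3/2}}\le\frac M\ell+\frac c{\ell^{3/2}},\qquad\rho^\delta(z_\delta)+\delta\|\lambda_\delta\|\le\frac c{\ell^{3/2}}.\tag{13}$$

*If $\omega(\delta)+\delta\le\ell^{-2}$, the defect is also at most $c(\omega(\delta)+\delta)$. The constants and the threshold for $\delta$ depend only on $C,r,M$.*

*In particular, for each fixed problem the defect is $o(1/\ell)$, and it is $O(\delta)$ if a Kuhn-Tucker vector exists.*

## 4. The Stable Sequential Kuhn-Tucker Theorem

We first prove the theorem and show that its hypothesis is exact. Then we show that its estimate is sharp, and finally we compare it with arbitrary methods.

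### 4.1. The Theorem in the Case of Weakly Compact Sublevel Sets

**Theorem 4.1.** *Let $(P^0)$ satisfy* (W). *Let $\delta_k\to+0$, and let $(f^{\delta_k},G^{\delta_k})$ be arbitrary perturbed collections. Problem $(P^0)$ has a minimizing approximate solution if and only if there are, for all large $k$, pairs*

$$\lambda^k\in K^+,\qquad z^k\in\operatorname{Argmin}_DL^{\delta_k}(\cdot,\lambda^k)$$

*such that $\{z^k\}$ is relatively weakly compact and $E_k\equiv E^{\delta_k}(z^k,\lambda^k)\to0$. Any such pairs have the following properties.*

1) *The sequence $z^k$ is a minimizing approximate solution, and its weak limit points solve $(P^0)$. If $r_1$ bounds $\|z^0\|$ and all $\|z^k\|$, and $\kappa_1=C(1+r_1^2)$, then*

$$-\omega(E_k+\kappa_1\delta_k)\le f^0(z^k)-f^*\le\kappa_1(E_k+2\delta_k).\tag{14}$$

2) *We have $V^{\delta_k}(\lambda^k)\to f^*=\sup_{K^+}V^0$, and every weak\* limit point of $\lambda^k$ is a Kuhn-Tucker vector. If $D$ is bounded, then also $V^0(\lambda^k)\to f^*$.*

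*When such pairs exist, they can be produced by the Rule, and then all estimates of Theorem 3.2 hold. In particular, $E_k\ln(1/\delta_k)\to0$.*

**Proof.** *Necessity.* By Lemma 2.1 the problem is feasible. Theorem 3.2 supplies the pairs, with $z^k$ in the weakly compact set $S$.

*Sufficiency.* The sequence $z^k$ is bounded, so (3) gives $\rho^0(z^k)\to0$. It has weak limit points, and they are feasible. Hence Lemma 2.1 applies.

The left inequality in (14) follows from (2), because $\rho^0(z^k)\le E_k+\kappa_1\delta_k$. Minimality of $z^k$ gives

$$f^{\delta_k}(z^k)+\langle\lambda^k,G^{\delta_k}(z^k)\rangle\le L^{\delta_k}(z^0,\lambda^k)\le f^*+\kappa_1\delta_k+\kappa_1\delta_k\|\lambda^k\|.$$

This implies the right inequality, since $\kappa_1\ge1$. Thus $f^0(z^k)\to f^*$, and 1) follows by weak lower semicontinuity.

Next, $V^{\delta_k}(\lambda^k)=f^{\delta_k}(z^k)+\langle\lambda^k,G^{\delta_k}(z^k)\rangle\to f^*$. For each $y\in D$,

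$$L^0(y,\lambda^k)\ge V^{\delta_k}(\lambda^k)-C(1+\|y\|^2)\,\delta_k(1+\|\lambda^k\|),$$

and the right side tends to $f^*$, uniformly in $y$ if $D$ is bounded. Together with the inequality $V^0\le f^*$, this proves the assertions about weak* limit points and about $V^0(\lambda^k)$.

Finally, the exact collection is itself a perturbed collection for every $\delta$. Applying what we have proved to it gives $\sup V^0=f^*$. ∎

In the setting of [1], condition (W) and the compactness of $\{z^k\}$ are automatic, and $E_k\to0$ is equivalent to the limit relations used there. So Theorem 4.1 contains Theorem 4.3 of [1]. The lower estimate in (14) involves $\omega$, and we claim no uniform rate for it.

**Theorem 4.2.** *Let $Z$ be reflexive and $(P^0)$ feasible. Pairs as in Theorem 4.1 exist for all sequences $\delta_k\to+0$ and all perturbed collections if and only if* (W) *holds. If* (W) *fails, there is $x^*\in Z^*$, $\|x^*\|=1$, such that the collections*

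$$f^\delta=f^0-\delta\langle x^*,\cdot\rangle,\qquad G^\delta=G^0$$

*have $V^\delta\equiv-\infty$ on $K^+$ for every $\delta$.*

**Proof.** Sufficiency of (W) is part of Theorem 4.1. If (W) fails, some $Q_c$ is unbounded. By the uniform boundedness principle, some $x^*$ of norm one is unbounded above on $Q_c$. The stated collections satisfy (3). On $Q_c$ we have

$$L^\delta(z,\lambda)\le c+c\|\lambda\|-\delta\langle x^*,z\rangle.$$

So no Lagrangian is bounded below, and none has a minimizer. ∎

### 4.2. Sharpness of the Estimate

In this subsection $Z=Y=\mathbb R$ and $K=\mathbb R_+$, and the perturbed collection coincides with the exact one. Let $E_*(\delta)$ be the infimum of $E^\delta(z,\lambda)$ over **all** $\lambda\ge0$ and **all** minimizers $z$ of $L^0(\cdot,\lambda)$.

**Theorem 4.3.** 1) *Let $M>0$ and $\ell\ge M$. There is a feasible problem on $[0,1]$, with $M$-Lipschitz data and $\omega(1)\le M$, for which $E_*(\delta)\ge M/\ell-\delta$.*

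2) *Let $\varphi(\delta)>0$ tend to zero as $\delta\to0$. There is a single feasible problem with Lipschitz data on a compact interval for which $E_*(\delta_k)\ge\varphi(\delta_k)/\ln(1/\delta_k)$ along some sequence $\delta_k\to0$.*

**Proof.** 1) Define $b>0$ by $\delta be^b=M$. Then $b\le\ell$. Take

$$f^0(z)=-Mz,\qquad G^0(z)=\delta(e^{bz}-1).$$

Both functions are $M$-Lipschitz on $[0,1]$, and $\omega(1)\le M$. Let $z$ minimize the Lagrangian. If $z=1$, the residual is $M/b-\delta$. If $z<1$, the derivative of the Lagrangian at $z$ is nonnegative, so

$$\lambda G^0(z)+\delta\lambda=\lambda\delta e^{bz}\ge M/b.$$

2) Choose $\delta_k\downarrow0$ with $\ell_k\equiv\ln(1/\delta_k)\ge1$ and $\varphi(\delta_k)\le2^{-k}$. Put

$$v(t)=\sum_{k\ge1}\frac{2^{-k}}{\ell_k}\ln\Big(1+\frac t{\delta_k}\Big),\qquad t\in[0,1].$$

The $k$-th term is at most $2^{1-k}$. So $v$ is continuous and concave, $v(0)=0$, and the slopes of $v$ are bounded below by a positive number. Take $D=[0,v(1)]$, $f^0(z)=-z$ and $G^0=v^{-1}$. Then $G^0$ is convex and Lipschitz.

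A point $z=v(t)$ minimizes the Lagrangian exactly when $t$ minimizes $\lambda t-v(t)$ on $[0,1]$. If $t=1$, the residual is $1$. If $t<1$, then $\lambda$ is at least the right derivative of $v$ at $t$, and so at least that of its $k$-th term. This means that $\lambda(t+\delta_k)\ge2^{-k}/\ell_k$. In both cases $E^{\delta_k}(z,\lambda)\ge2^{-k}/\ell_k$. ∎

### 4.3. The Optimal Accuracy of an Arbitrary Method

We now drop the requirement that $z$ minimize a Lagrangian, and we measure the error against the exact problem. Put

$$\Delta(z,\lambda)=\max\big\{\rho^0(z),\ |\langle\lambda,G^0(z)\rangle|,\ L^0(z,\lambda)-V^0(\lambda)\big\}.$$

This quantity vanishes exactly when $z$ is a solution and $\lambda$ is a Kuhn-Tucker vector.

Fix $D,Y,K$ and $M>0$, with $D$ weakly compact. Let $\mathcal P_M$ be the class of feasible problems with $f^*-\min_Df^0\le M$. A *method* is any map that assigns a pair in $D\times K^+$ to $\delta$ and a perturbed collection. Its worst-case error is the supremum of $\Delta$ over the problems in $\mathcal P_M$ and their perturbed collections. Let $\Delta_*(\delta)$ be the infimum of this error over all methods.

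**Theorem 4.4.** *For every weakly compact convex $D$ we have $\limsup_{\delta\to0}\Delta_*(\delta)\ln(1/\delta)\le M/e$. If $D$ has more than one point and $K$ is not a linear subspace, then*

$$\lim_{\delta\to0}\Delta_*(\delta)\ln(1/\delta)=\frac Me.$$

**Proof.** *Upper bound.* Here we take $r=\sup_D\|z\|$ and $\kappa=C(1+r^2)$. All remainder estimates below depend only on $\kappa$ and $M$. For small $\delta$ put

$$\tau=\delta\ell\ge\kappa\delta,\qquad\eta=\frac M{\ell-3\ln\ell}.$$

The functional

$$J(y)=f^\delta(y)+\eta\ln\max\{\rho^\delta(y),\tau\}$$

is weakly lower semicontinuous. Let $z$ minimize it on $D$, and put $t=\max\{\rho^\delta(z),\tau\}$. Since $\rho^\delta(z^0)\le\tau$, the inequality $J(z)\le J(z^0)$ gives $\eta\ln(t/\tau)\le M+2\kappa\delta$. Hence

$$t\le\ell^{-2}e^{2\kappa\delta/\eta}=O(\ell^{-2}).$$

Put $\sigma=\eta/(et)$ and let $y\in D$. If $\rho^\delta(y)\le t$, then $J(y)\ge J(z)$ gives $f^\delta(y)\ge f^\delta(z)$. Otherwise it gives, because $\ln x\le x/e$,

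$$f^\delta(y)\ge f^\delta(z)-\eta\ln\frac{\rho^\delta(y)}t\ge f^\delta(z)-\sigma\rho^\delta(y).$$

In both cases $f^\delta(y)+\sigma\rho^\delta(y)\ge f^\delta(z)$. By Lemma 3.1 there is $\lambda\in K^+$ with $\|\lambda\|\le\sigma$ and $V^\delta(\lambda)\ge f^\delta(z)$. Our method returns $(z,\lambda)$. For this pair,

$$0\le L^\delta(z,\lambda)-V^\delta(\lambda)\le\langle\lambda,G^\delta(z)\rangle\le\sigma t=\eta/e.$$

Since $t\ge\tau$, we have $\delta\|\lambda\|\le\eta/\ell$. Passing to the exact data changes each entry of $\Delta$ by at most $2\kappa\delta(1+\|\lambda\|)=O(\ell^{-2})$. Thus $\Delta(z,\lambda)\le\eta/e+O(\ell^{-2})$, which proves the upper bound.

*Lower bound.* Choose a continuous affine function $\xi$ with $\xi(D)=[0,1]$. Choose $y_0\in K\setminus(-K)$, scaled so that $\operatorname{dist}(y_0,-K)=1$. Put $d=\delta/\|y_0\|$ and $a=d/\ell$, and define $b>0$ by $abe^b=M$. Then $b/\ell\to1$. Let $g(s)=a(e^{bs}-1)$.

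Consider two exact problems with the common objective $-M\xi(z)$ and the constraint maps

$$g(\xi(z))\,y_0\qquad\text{and}\qquad\big(g(\xi(z))-d\big)\,y_0.$$

Both belong to $\mathcal P_M$, and the first collection is a perturbed collection for both. Let $(z,\lambda)$ be the answer of any method to that collection. Put $s=\xi(z)$ and $\mu=\langle\lambda,y_0\rangle\ge0$. Let $\Delta$ denote the larger of the two errors.

The complementarity entries give $\mu g(s)\le\Delta$ and $\mu|g(s)-d|\le\Delta$. Hence $\mu d\le2\Delta$, and

$$\mu ae^{bs}=\mu g(s)+\mu d/\ell\le(1+2/\ell)\Delta.\tag{15}$$

If $s>1-1/b$, the residual in the first problem gives

$$\Delta\ge g(s)\ge\frac M{eb}-a.$$

If $s\le1-1/b$, take $y\in D$ with $\xi(y)=s+1/b$. For the first problem,

$$\Delta\ge L^0(z,\lambda)-L^0(y,\lambda)=\frac Mb-(e-1)\mu ae^{bs}.$$

By (15), this implies $\Delta\ge M/\big(eb(1+2/\ell)\big)$. In both cases $\Delta\ge(1-o(1))M/(e\ell)$, with a remainder independent of the method. ∎

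On $\mathcal P_M$, estimates (3) and (13) give $\Delta(z_\delta,\lambda_\delta)\le M/\ell+O(\ell^{-3/2})$. So, under the assumptions of Theorem 4.4, dual regularization with the Rule is asymptotically within a factor $e$ of the best method, although it does not use $M$.

## 5. Possible Applications of the Stable Sequential Kuhn-Tucker Theorem

In the two examples below, the admissible set need not be bounded and the objective need not be strongly convex.

### 5.1. Application in Optimal Control

Let $1<p<\infty$, let $U\subset\mathbb R^l$ be nonempty, closed and convex, and let $D$ consist of the controls $u\in L_p(0,1;\mathbb R^l)$ with values in $U$ almost everywhere. Consider the problem

$$\|u\|_{L_p}\to\min,\qquad u\in D,\qquad\langle q(t),x^0[u](t)\rangle\le h(t)\quad\forall t\in[0,1].$$

Here $q$ and $h$ are continuous, and $x^\delta[u]$ solves $\dot x=A^\delta(t)x+B^\delta(t)u$, $x(0)=x_0$. The matrices are measurable and bounded, and $A^\delta,B^\delta$ differ from $A^0,B^0$ by at most $\delta$ in $L_\infty$.

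Take $Y=C[0,1]$ with the cone of nonnegative functions. Gronwall's inequality gives (3), and (W) holds because the objective is coercive. Theorems 3.2 and 4.1 now yield the following.

**Theorem 5.1.** *If the problem is feasible, the Rule produces nonnegative measures $\lambda_\delta$ and controls $u_\delta$ minimizing the corresponding perturbed Lagrangians. The state constraint is violated by $O(\ell^{-3/2})$ in the uniform norm, the norms $\|u_\delta\|_{L_p}$ tend to the optimal value, and*

$$\int_{[0,1]}\big(\langle q,x^\delta[u_\delta]\rangle-h\big)\,d\lambda_\delta=o(1/\ell).$$

No Slater condition is required.

### 5.2. Application in Ill-Posed Inverse Problems

Let $A^0$ and $B$ be bounded linear operators from a Hilbert space $Z$ into Hilbert spaces, and let the equation $A^0z=h^0$ be solvable. The operator $B$ may have a kernel. Consider

$$\|Bz\|^2\to\min,\qquad A^0z=h^0,\qquad z\in Z.$$

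**Theorem 5.2.** *Pairs as in Theorem 4.1 exist for all sequences $\delta_k\to+0$ and all perturbed collections if and only if Morozov's complementation condition* [17] *holds: for some $\nu>0$,*

$$\|A^0z\|^2+\|Bz\|^2\ge\nu\|z\|^2\qquad\forall z\in Z.$$

*In that case the estimates of Theorem 3.2 hold without any source condition.*

**Proof.** The inequality makes every $Q_c$ bounded. If it fails, there are $z_n$ with $\|z_n\|\to\infty$, $A^0z_n\to0$ and $Bz_n\to0$. For large $n$ these points lie in $Q_c$ with $c=\|h^0\|+1$. So the inequality is equivalent to (W), and Theorems 3.2 and 4.2 apply. ∎

## REFERENCES

[1] M. I. Sumin, "On the Stable Sequential Kuhn-Tucker Theorem and Its Applications," *Applied Mathematics*, Vol. 3, 2012, pp. 1334-1350.

[2] M. I. Sumin, "Duality-Based Regularization in a Linear Convex Mathematical Programming Problem," *Computational Mathematics and Mathematical Physics*, Vol. 47, No. 4, 2007, pp. 579-600.

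[3] M. I. Sumin, "Regularized Parametric Kuhn-Tucker Theorem in a Hilbert Space," *Computational Mathematics and Mathematical Physics*, Vol. 51, No. 9, 2011, pp. 1489-1509.

[4] A. A. Gorshkov and M. I. Sumin, "Stable Lagrange Principle in Sequential Form for the Problem of Convex Programming in Uniformly Convex Space and Its Applications," *Izvestiya Vysshikh Uchebnykh Zavedenii. Matematika*, No. 1, 2015, pp. 14-28.

[5] M. I. Sumin, "On the Regularization of the Lagrange Principle and on the Construction of the Generalized Minimizing Sequences in Convex Constrained Optimization Problems," *Vestnik Udmurtskogo Universiteta. Matematika. Mekhanika. Komp'yuternye Nauki*, Vol. 30, No. 3, 2020, pp. 410-428.

[6] M. I. Sumin, "On the Regularization of the Classical Optimality Conditions in Convex Optimal Control Problems," *Trudy Instituta Matematiki i Mekhaniki UrO RAN*, Vol. 26, No. 2, 2020, pp. 252-269.

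[7] R. Andreani, J. M. Martínez and B. F. Svaiter, "A New Sequential Optimality Condition for Constrained Optimization and Algorithmic Consequences," *SIAM Journal on Optimization*, Vol. 20, No. 6, 2010, pp. 3533-3554.

[8] E. Börgens, C. Kanzow, P. Mehlitz and G. Wachsmuth, "New Constraint Qualifications for Optimization Problems in Banach Spaces Based on Asymptotic KKT Conditions," arXiv:1912.06531.

[9] R. Andrews, J. Carpentier and A. Taylor, "Augmented Lagrangian Methods for Infeasible Convex Optimization Problems and Diverging Proximal-Point Algorithms," arXiv:2506.22428.

[10] K.-H. Giang-Tran, N. Ho-Nguyen, F. Kılınç-Karzan and L. Shen, "Convergence, Duality and Well-Posedness in Convex Bilevel Optimization," arXiv:2509.18304.

[11] M. Hanke and T. Raus, "A General Heuristic for Choosing the Regularization Parameter in Ill-Posed Problems," *SIAM Journal on Scientific Computing*, Vol. 17, No. 4, 1996, pp. 956-972.

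[12] B. Jin and D. Lorenz, "Heuristic Parameter-Choice Rules for Convex Variational Regularization Based on Error Estimates," arXiv:1001.5346.

[13] M. Struwe, "The Existence of Surfaces of Constant Mean Curvature with Free Boundaries," *Acta Mathematica*, Vol. 160, 1988, pp. 19-64.

[14] G. Cerami, "Un Criterio di Esistenza per i Punti Critici su Varietà Illimitate," *Istituto Lombardo, Accademia di Scienze e Lettere, Rendiconti A*, Vol. 112, 1978, pp. 332-336.

[15] J. Warga, "Optimal Control of Differential and Functional Equations," Academic Press, New York, 1972.

[16] K. Fan, "Minimax Theorems," *Proceedings of the National Academy of Sciences of the USA*, Vol. 39, No. 1, 1953, pp. 42-47.

[17] V. A. Morozov, "Methods for Solving Incorrectly Posed Problems," Springer, New York, 1984.
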